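\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\Merge}{\textsc{Merge}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{Nearly Optimal Online Turing Machine Simulation\\ with Sparse-Attention Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Li and Wang showed that a Transformer whose heads each attend to one token can simulate a space-$s$ multi-tape Turing machine with $O(s^c)$ chain-of-thought tokens per step, for any $c>0$. They asked whether $O(1)$ tokens suffice. We show how the answer depends on the sparsity of attention when the simulation is \emph{online}, that is, when input bits are revealed only as the machine reads them. Consider causal Transformers with fixed depth $L$, number of heads and vocabulary, in which each head uses its $k$ highest-scoring tokens. For constant $k$, a linear-time two-tape machine requires $\Omega(\log\log s/\log\log\log s)$ tokens per step, whatever the width, precision, positional encoding and context window. Constant slowdown requires $k\ge(\log\log s)^{1/L-o(1)}$. Conversely, for $L\ge4$ and $k\le\log\log s$, we achieve slowdown $O(1+\log\log s/k^{L-3})$ with an $O(s)$ window and learnable weights of constant bit-size. This construction uses $O(\log s)$-bit activations and a relative positional encoding, added to keys and values, that depends on the machine and on $s$.
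\end{abstract}

\section{Introduction}

Transformers with chain of thought (CoT) can simulate Turing machines (TMs) \cite{perez,ms}, even when their weights have constant bit-size \cite{lw1}. The cost of such a simulation has two parts. One is the \emph{slowdown}, the number of tokens generated per TM step. The other is the number of earlier tokens that each new token attends to.

Known constructions trade one cost against the other (Table~\ref{tab}). Those of \cite{perez,ms,pencil} have constant slowdown, but locate the tape heads by averaging over the whole context. Li and Wang \cite{lw2} let each head attend to a single token, and obtain slowdown $O(s^c)$ with a window of length $O(s)$, where $s$ is the space bound. They argue that sparse attention is enough for efficient universal computation, and their first open question is whether the slowdown can be made constant.

There is no obvious obstacle. A TM step reads one cell per tape, so a constant number of earlier tokens contain everything it needs. A head with unlimited precision can also address any position of the context. The question is whether a sparse Transformer can work out \emph{which} position to address.

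\begin{table}[t]
\centering\small
\caption{Simulating time $t$ and space $s\le t$ with constant depth. ``Attended'' is the number of tokens used by a head. The last row is a lower bound for online simulation.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Source & Attended & Growing resource & Window & Slowdown\\
\midrule
\cite{perez,ms} & all & precision & $O(t)$ & $O(1)$\\
\cite{bav} & $1$ & vocabulary, size & $O(t)$ & $O(1)$\\
\cite{llzm} & $1$ & dimension & $O(t\log t)$ & $O(\log t)$\\
\cite{lw2} & $1$ & none & $O(s)$ & $O(s^c)$\\
\midrule
Theorem~\ref{thm:up} & $1$ & precision & $O(s)$ & $O(\log\log s)$\\
Theorem~\ref{thm:up} & $(\log\log s)^{\varepsilon}$ & precision & $O(s)$ & $O(1)$\\
Theorem~\ref{thm:low} & $O(1)$ & precision, dimension & any & $\Omega\big(\frac{\log\log s}{\log\log\log s}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contribution}

Call a causal Transformer \emph{$k$-sparse} if each head uses only its $k$ highest-scoring positions. The case $k=1$ is unique hard attention and includes the construction of \cite{lw2}. General $k$ includes top-$k$ attention \cite{gupta} and all fixed patterns with $k$ tokens per query. A simulation is \emph{online} if the Transformer requests input bits and produces output bits in the same order as the machine.

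\begin{theorem}\label{thm:low}
There is a two-tape TM, running in time and space $\Theta(n)$ on its instances of size $n$, for which the following holds whenever $n$ is a large enough power of two. Suppose that a $k$-sparse Transformer with $L$ layers, $H$ heads and vocabulary $\V$ simulates it online within $Cn$ tokens, where $C$ is a positive integer, with probability at least $1/2$ on every instance of size $n$. Then, with $D=(Hk+1)^L$,
\[
C\,\log(44\,CL|\V|)\ \ge\ \frac{\log\log n}{16\,D\log(2D+4)}.
\]
The dimension, precision, weights, positional encoding and window are arbitrary and may depend on $n$.
\end{theorem}

Our second theorem shows that both the $\log\log$ and the exponential dependence on depth are real. It uses the architecture of \cite{lw2} with two changes. The relative positional encoding is added to values as well as keys, as in \cite{shaw}. Also, a head may return the uniform average over its $k$ best positions. Ties go to the most recent position. As in \cite{lw2}, bit-size counts only learnable parameters.

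\begin{theorem}\label{thm:up}
For every $L\ge4$ there is a constant bit-size Transformer with $L$ layers, two heads and eight tokens that has the following property. For every multi-tape TM $M$, every large enough $s$ and every integer $1\le k\le\log\log s$, there is a relative positional encoding with which it is $k$-sparse, uses a window of length $O(s)$, and simulates online every space-$s$ computation of $M$ with $t$ steps in
\[
O\!\left(s+t\Big(1+\frac{\log\log s}{k^{L-3}}\Big)\right)
\]
tokens. The encoding depends on $M$, $s$ and $k$. Its entries and all activations have $O(\log s)$ bits.
\end{theorem}

\begin{corollary}\label{cor}
Fix $L\ge4$, $H\ge2$ and a vocabulary of at least eight tokens, and leave precision and positional encoding unrestricted. Consider online simulation of multi-tape TMs with space $s$ and time $t\ge s$.
\begin{itemize}
\item[(a)] For constant $k$, the optimal worst-case slowdown of $k$-sparse Transformers is $\Omega(\log\log s/\log\log\log s)$ and $O(\log\log s)$.
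\item[(b)] The least $k$ that permits constant slowdown is at least $(\log\log s)^{1/L-o(1)}$ and at most $\lceil(\log\log s)^{1/(L-3)}\rceil$.
\end{itemize}
\end{corollary}

So for online simulation, the question of Li and Wang has a negative answer as long as each head attends to boundedly many tokens, and no increase in width or precision changes this. With logarithmic precision, the answer becomes positive once a head may attend to $(\log\log s)^\varepsilon$ tokens, for any fixed $\varepsilon>0$.

The online assumption is needed only for the lower bound. Removing it would be a breakthrough in circuit complexity. A $1$-sparse Transformer with a suitable positional encoding evaluates a Boolean circuit at one token per gate \cite{llzm}, so an offline version of Theorem~\ref{thm:low} would give a superlinear circuit lower bound for a linear-time function.

The proofs take three steps.

\paragraph{Step 1: From the past to a digest.} A stretch of $m$ positions can form only $m^{O(1)}$ queries on its own, at any precision. The answers of the distant past to all these queries therefore fit in a short \emph{digest}. If few positions of the stretch depend on the recent past, the stretch can be replayed from the digest and a few further bits.

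\paragraph{Step 2: From digests to a lower bound.} The hard machine prints two stored strings, one at a steady rate and the other at a rate dictated online. A digest can predict only a few pieces of two random strings. It is fixed before the relative drift of the strings is known, so it rarely predicts both pieces that are printed together. Most stretches must therefore depend heavily on the recent past. We force this at $\Omega(\log\log n/\log D)$ time scales at once, while one position can serve only $D$ scales.

\paragraph{Step 3: A nearly matching simulation.} We write each tape-head position as a sum of $O(\log\log s)$ registers, each encoded by the location of one marker token. Sparse attention can add $k^{L-3}$ registers. Tape contents then need to be copied only at every $k^{L-3}$-th scale.

\subsection{Other related works}

\paragraph{Efficient simulation.} Constant slowdown is also known with logarithmic depth and width \cite{be}, and for looped Transformers with a growing number of loops \cite{zl}. Our construction takes from \cite{llzm} the idea of placing a straight-line program in the positional encoding, and from \cite{perez} the lookup of the last write to a cell. Its nested tape segments follow \cite{hs,pf}. Doubly exponential block sizes also appear in the block-transfer model of \cite{acs}.

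\paragraph{Lower bounds on CoT.} Bavandpour et al.\ \cite{bav} and Tomlinson et al.\ \cite{bapo} prove offline lower bounds that are at most linear in the input length. These do not exclude constant slowdown. We use the normal form for hard attention of Hao, Angluin and Frank \cite{haf}. Chen, Peng and Wu \cite{cpw} exploit, as we do, the fact that earlier positions cannot react to later ones.

\paragraph{Online simulation.} H\"uhne \cite{huhne} and Petersen \cite{petersen} prove online lower bounds for the multi-queue machines behind \cite{lw2}. Driving different tapes at different rates goes back to Aanderaa \cite{aanderaa}. Charging memory accesses to time scales is the overlap, or information-transfer, method \cite{ca,pf,pd}. That method alone cannot prove Theorem~\ref{thm:low}, since the simulated machine makes only $O(1)$ memory accesses per step. The new ingredient is the digest argument, which shows that a sparse Transformer must transfer information at scales where the machine need not.

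\section{Preliminaries}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $[a,b)$ denotes an interval of integers.

\subsection{Multi-tape Turing machines}

A TM has finitely many tapes, initially blank. It receives its input as a stream: in a \emph{reading} state, the transition also consumes the next input bit. In a \emph{writing} state it outputs a bit. The \emph{dialogue} of a computation is its sequence of reads and writes, ending with the halt. Space is the number of cells visited.

\subsection{Sparse Transformers}\label{sec:model}

The lower bound holds in the following general model. On tokens $v_1,v_2,\dots$, position $i$ has hidden states $h_i^0,\dots,h_i^L$. They come from an arbitrary set, and each records the position $i$.
\begin{itemize}
\item The embedding is $h_i^0=\mathsf{emb}(i,v_i)$.
\item In layer $\ell\in[L]$, head $r\in[H]$ ranks the positions $j\le i$ by $\mathsf{score}_{\ell,r}(h_i^{\ell-1},h_j^{\ell-1})\in\mathbb R\cup\{-\infty\}$. Ties are broken by a fixed order on positions. The head returns the list of states $h_j^{\ell-1}$ at the best $k$ positions. If there are fewer than $k$ positions, the last entry is repeated.
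\item The state $h_i^\ell$ is a function $F_\ell$ of $h_i^{\ell-1}$ and the $H$ lists.
\item The next token is $\mathsf{out}(h_i^L)$.
\end{itemize}
The functions $\mathsf{emb}$, $\mathsf{score}$, $F_\ell$ and $\mathsf{out}$ are arbitrary. This covers absolute, relative and rotary encodings, normalization, softmax over the selected positions, and windows or other masks (through the score $-\infty$). As in \cite{lw2}, a hidden state is computed once and is not revised when later tokens arrive.

A \emph{randomized} Transformer is a distribution over these with the same $L,H,k,\V$. This covers sampling, since the randomness used at position $i$ can be absorbed into $\mathsf{out}$.

\subsection{Online simulation}

The vocabulary contains $\triangleright$, $0$, $1$, $?$, $\mathtt{out}_0$, $\mathtt{out}_1$ and $\mathtt{halt}$. A \emph{run} starts with $v_1=\triangleright$. If $v_i$ is the request token $?$, then $v_{i+1}$ is the next input bit. Otherwise the Transformer generates $v_{i+1}$. The token $\mathtt{out}_x$ writes the bit $x$, and $\mathtt{halt}$ ends the run. The Transformer \emph{simulates $M$ online} on an input if its run has the same dialogue as $M$. It may generate any number of tokens between two events; only the total is counted.

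\section{Step I: Replaying a stretch of CoT from a digest}

Fix a deterministic $k$-sparse Transformer and put $g=Hk+1$, so that $D=g^L$. We describe each hidden state by the expression that produced it, following \cite{haf}.

A \emph{$0$-term} is a pair (position, token). An \emph{$\ell$-term} consists of one \emph{principal} $(\ell-1)$-term and $H$ lists of $k$ further $(\ell-1)$-terms. It is thus a tree with $g^\ell\le D$ leaves, each a $0$-term. Its \emph{position} is that of its principal subterm. Every term evaluates to a state through $\mathsf{emb}$ and the $F_\ell$. So, given a query term, a head ranks any collection of terms with distinct positions.

In a run, let $\tau_i^0=(i,v_i)$. Let $\tau_i^\ell$ have principal subterm $\tau_i^{\ell-1}$, and let its lists hold the terms $\tau_j^{\ell-1}$ at the positions selected in layer $\ell$. Then $\tau_i^\ell$ evaluates to $h_i^\ell$.

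Let $1<a\le a'<a''$ be positions of a run. We call $[1,a)$ the \emph{past}, $[a,a')$ the \emph{gap} and $[a',a'')$ the \emph{stretch}. A term is \emph{clean} if none of its leaves lies in the gap. A position $i$ of the stretch is \emph{exposed} if $\tau_i^L$ is not clean. The \emph{record} lists each exposed $i$, together with $v_{i+1}$ and the least $\ell\in[L]$ for which $\tau_i^\ell$ is not clean.

\begin{lemma}\label{lem:replay}
To every prefix $v_1,\dots,v_{a-1}$ and every interval $U$ of positions that are at least $a$, one can assign a \emph{digest} $\Gamma$ with the following properties.
\begin{itemize}
\item[(a)] $\Gamma$ is a set of at most $L(|U||\V|+k)^{D/2}$ terms, with leaves in $[1,a)\cup U$.
\item[(b)] There is a procedure, depending only on the Transformer, that works for every run with this prefix and every stretch $[a',a'')\subseteq U$. It recovers the tokens of the stretch from $\Gamma$, $a'$, $a''$, $v_{a'}$, the record, and the input bits requested in the stretch.
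\end{itemize}
\end{lemma}

The point is that the digest does not depend on the gap, and the number of terms in it does not depend on the precision.

\begin{proof}
We define sets $S_\ell$ of $\ell$-terms, starting from $S_0=U\times\V$. For $\sigma\in S_{\ell-1}$ and $r\in[H]$, let $\mathsf{best}_r(\sigma)$ be the list that head $r$ of layer $\ell$ selects on query $\sigma$ from $\tau_1^{\ell-1},\dots,\tau_{a-1}^{\ell-1}$. By causality, it depends only on $\sigma$ and the prefix. Let $S_\ell$ contain all terms whose principal subterm is some $\sigma\in S_{\ell-1}$ and whose $r$-th list has entries in $S_{\ell-1}\cup\mathsf{best}_r(\sigma)$, for each $r$. Define
\[
\Gamma=\big\{(\sigma,\mathsf{best}_1(\sigma),\dots,\mathsf{best}_H(\sigma)) : \ell\in[L],\ \sigma\in S_{\ell-1}\big\}.
\]

\emph{(a).} We have $|S_\ell|\le|S_{\ell-1}|(|S_{\ell-1}|+k)^{g-1}$, and hence $|S_\ell|+k\le(|S_{\ell-1}|+k)^g$. So $|S_{\ell-1}|\le(|U||\V|+k)^{g^{\ell-1}}$, and $g^{\ell-1}\le D/2$.

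\emph{(b).} The record tells us which terms of the stretch are clean. We show by induction on $i$, and then on $\ell$, that $v_i$ can be recovered and that each clean $\tau_i^\ell$ lies in $S_\ell$ and can be recovered. For $\ell=0$ this follows from knowing $v_i$.

Suppose $\tau_i^\ell$ is clean and $\ell\ge1$. Then $\sigma=\tau_i^{\ell-1}$ is clean, so it is known and lies in $S_{\ell-1}$. We find $\mathsf{best}_r(\sigma)$ in $\Gamma$. Every term selected by head $r$ is a subterm of $\tau_i^\ell$, so it is clean and its position is outside the gap. A selected term in the past is among the best $k$ overall, hence among the best $k$ of the past. All selected terms therefore belong to the known collection
\[
\mathsf{best}_r(\sigma)\ \cup\ \{\tau_j^{\ell-1}: a'\le j\le i,\ \tau_j^{\ell-1}\text{ clean}\}.
\]
Every member of this collection is an actual candidate of the head. Ranking it thus gives the actual selection. This recovers $\tau_i^\ell$ and shows that it lies in $S_\ell$.

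Finally, $v_{i+1}$ is the next given input bit if $v_i$ is a request. Otherwise it is in the record if $i$ is exposed, and is computed from $\tau_i^L$ if not.
\end{proof}

\section{Step II: A lower bound for merging two strings}

We now prove Theorem~\ref{thm:low} for the following machine \Merge{}. An instance of size $n$ has a string $X$ of $n$ bytes, a string $Y$ of $2n$ bytes, and \emph{control bits} $z_0,\dots,z_{n-1}$. The input begins with $n$ groups, each consisting of a bit $1$, one byte of $X$ and two bytes of $Y$, followed by a bit $0$. The machine stores $X$ and $Y$ on its two tapes and rewinds them. It then plays rounds $t=0,\dots,n-1$:
\begin{quote}
Read $z_t$. Output the next byte of $X$. Output the next $1+z_t$ bytes of $Y$.
\end{quote}
It halts when $X$ is exhausted. Its time and space are $\Theta(n)$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The inequality is immediate if $C>\log n$, $|\V|>\log n$ or $D>\log\log n$. Assume that none of these holds, and note that $L,k\le D$.

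\paragraph{Scales.} Let $b_1$ be the least power of two that is at least $\log^4n$, and let $b_{j+1}=b_j^{2D+4}$. Let $N$ be largest with $b_{N+1}\le n$. Both $\log\log b_1$ and $\log(2D+4)$ are $O(\log\log\log n)$, so
\begin{equation}\label{eq:N}
\frac{\log\log n}{2\log(2D+4)}\le N\le\log\log n .
\end{equation}
A \emph{$j$-block} is an interval of $b_j$ rounds that starts at a multiple of $b_j$. For $j\le N$, its \emph{parent} is the $(j+1)$-block containing it. It is \emph{late} if it lies in the second half of its parent. When $j\in[N]$ is clear, we write
\[
b=b_j,\qquad m=16Cb,\qquad q=b^{D+1},\qquad R=b_{j+1}/b_j=q^2b.
\]
Also put $\lambda=2\log(44\,CL|\V|)$.

\paragraph{The random instance.} Choose $X$ and $Y$ uniformly. Assign round $t$ to the scale $j\in[N]$ with $t\equiv j\pmod N$. For each $j\in[N]$ and each $(j+1)$-block $E$, independently choose a uniform \emph{threshold}
\[
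\theta_E\in\{0,1,\dots,\lfloor b_{j+1}/(2N)\rfloor\}.
\]
Among the rounds of $E$ assigned to scale $j$, the first $\theta_E$ get control bit $1$ and the others get $0$. These $\theta_E$ rounds all lie in the first half of $E$.

By averaging, we can fix a deterministic Transformer that \emph{succeeds}, meaning that it has the correct dialogue within $Cn$ tokens, with probability at least $1/2$ on this instance.

Let $p_t$ be the position of the request answered by $z_t$, and let $p_n$ be the position of $\mathtt{halt}$. The \emph{span} of the block $[t,t+b_j)$ is $[p_t,p_{t+b_j})$. The block is \emph{short} if its span has length at most $16Cb_j$. For a $j$-block $J$ with parent $E$, we apply Lemma~\ref{lem:replay} as follows: the stretch is the span of $J$, and the gap is the part of the span of $E$ that precedes it. This defines the exposed positions of $J$.

\paragraph{What a digest predicts.} Fix $j\in[N]$. Let $\mathcal G_j$ be the family of all sets of at most $Lb^D$ terms with leaves in $[n^2]\times\V$. Since $2m|\V|+k\le b^2$, it contains every digest for a nonempty interval $U\subseteq[Cn]$ of length at most $2m$. There are at most $L(n^2|\V|)^D<2^{\log^2n}$ terms, so
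\[
|\mathcal G_j|\le 2^{Lb^D\log^2n}\le2^q .
\]

A \emph{hint} consists of an interval in $[n^2]$ of length at most $m$, a sequence of $b$ control bits, and a record with at most $b/\lambda$ entries. For a given interval, the number of such records is at most
\[
\sum_{u\le b/\lambda}\binom mu(L|\V|)^u\le\big(16e\,C\lambda L|\V|\big)^{b/\lambda}\le2^b ,
\]
because $16e\,CL|\V|\le2^{\lambda/2}$ and $\lambda\le2^{\lambda/2}$. So there are at most $n^42^{2b}$ hints.

For $\Gamma\in\mathcal G_j$, run the procedure of Lemma~\ref{lem:replay} on $\Gamma$ and each hint, with first token $?$. Whenever the result has the format of $b$ rounds, extract the $X$-output and the $Y$-output, and collect all their substrings of $b/2$ bytes. This gives a set $\mathcal L(\Gamma)$ of at most $3b\cdot n^42^{2b}\le2^{3b}$ strings. It depends on $\Gamma$ but not otherwise on the instance.

Cut $X$ and $Y$ into consecutive \emph{pieces} of $b/2$ bytes, numbered from $0$ in each string. We say that $\Gamma$ \emph{predicts} a piece if its content is in $\mathcal L(\Gamma)$.

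\begin{claim}\label{cl:few}
With probability $1-o(1)$ over $X$ and $Y$, for every $j\in[N]$, every $\Gamma\in\mathcal G_j$ predicts fewer than $q$ pieces.
\end{claim}
\begin{proof}
There are at most $n$ pieces, and they are independent uniform strings of $4b$ bits. A fixed $\Gamma$ predicts $q$ specified pieces with probability at most $2^{-bq}$. So scale $j$ fails with probability at most $2^qn^q2^{-bq}\le1/n$. Sum over $j$.
\end{proof}

\paragraph{The two strings rarely line up.} Let $J=[t,t+b)$ be a $j$-block. Before $J$, the machine has output $t$ bytes of $X$ and $y_t=t+\sum_{u<t}z_u$ bytes of $Y$. During $J$ it outputs at least $b$ bytes of each. Its output thus includes the whole of piece $\alpha(J)=2t/b$ of $X$ and of piece $\beta(J)=\lceil2y_t/b\rceil$ of $Y$.

Let $E$ be a $(j+1)$-block, and let $a$ be the position of the request for its first control bit. For $0\le u<R$, let $\Gamma_u$ be the digest for the prefix $v_1,\dots,v_{a-1}$ and the interval
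\[
U_u=[a+um,\ a+(u+2)m)\cap[Cn],
\]
omitting empty intervals. Let $\mathcal P_E$ be the set of pairs $(\alpha,\beta)$ such that a single $\Gamma_u$ predicts both piece $\alpha$ of $X$ and piece $\beta$ of $Y$. If the request does not occur within $Cn$ tokens, put $\mathcal P_E=\emptyset$. A late block $J$ with parent $E$ is \emph{lucky} if $(\alpha(J),\beta(J))\in\mathcal P_E$.

\begin{claim}\label{cl:lucky}
Fix $X$ and $Y$ as in Claim~\ref{cl:few}. With probability $1-o(1)$ over the thresholds, for every $j\in[N]$, at most $1/8$ of the $j$-blocks are lucky.
\end{claim}
\begin{proof}
Fix $E$ and condition on all thresholds other than $\theta_E$. This fixes the input before $E$, and hence fixes $\mathcal P_E$. By Claim~\ref{cl:few}, $|\mathcal P_E|\le Rq^2$.

For a late block $J=[t,t+b)$ in $E$, the number $y_t$ is a constant plus $\theta_E$. The threshold has at least $Rb/(2N)$ equally likely values, and at most $b/2$ of them give any one value of $\beta(J)$. So each value of $\beta(J)$ has probability at most $N/R$.

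The numbers $\alpha(J)$ are fixed and distinct, so each pair in $\mathcal P_E$ concerns at most one block. The expected number of lucky blocks in $E$ is therefore at most $Rq^2\cdot N/R=RN/b$. Since $E$ contains $R$ blocks, the expected fraction of lucky $j$-blocks is at most $N/b_1$. By Markov's inequality and a union bound, the claim fails with probability at most $8N^2/b_1=o(1)$.
\end{proof}

Now fix an instance that satisfies both claims and on which the Transformer succeeds.

\begin{claim}\label{cl:exposed}
For every $j\in[N]$, the $j$-blocks have at least $n/(4\lambda)$ exposed positions in total.
\end{claim}
\begin{proof}
The run has at most $Cn$ tokens. So at most $1/16$ of the $j$-blocks are not short, and at most $1/16$ have a parent that is not short. Hence a fraction of at least $\frac12-\frac1{16}-\frac1{16}-\frac18=\frac14$ of the $j$-blocks are late, short, not lucky, and have a short parent.

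Let $J$ be such a block, with parent $E$. Its span has length at most $m$, and that of $E$ has length at most $Rm$. So the span of $J$ lies in some $U_u$. Suppose $J$ had at most $b/\lambda$ exposed positions. Then its span, control bits and record would form a hint, from which Lemma~\ref{lem:replay} would replay $J$ using $\Gamma_u$. So $\Gamma_u$ would predict both $\alpha(J)$ and $\beta(J)$, and $J$ would be lucky.

Thus at least $n/(4b)$ blocks have more than $b/\lambda$ exposed positions each.
\end{proof}

\paragraph{Adding up the scales.} Consider a position $i\in[p_0,p_n)$, and let $a_j$ be the start of the span of the $j$-block that contains it. It is exposed at scale $j$ exactly when $\tau_i^L$ has a leaf in $[a_{j+1},a_j)$. These $N$ intervals are disjoint, and $\tau_i^L$ has $D$ leaves. So $i$ is exposed at no more than $D$ scales. By Claim~\ref{cl:exposed},
\[
N\cdot\frac n{4\lambda}\le D\cdot Cn .
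\]
Together with \eqref{eq:N} and the definition of $\lambda$, this proves the theorem.
\end{proof}

\begin{remark}
Only the control bits have to arrive online. The proof is unchanged if $X$ and $Y$ are given as an ordinary prompt.
\end{remark}

\section{Step III: A nearly matching simulation}

This section establishes Theorem~\ref{thm:up}. We compile $M$ into a cyclic straight-line program whose instructions emit one token each. Appendix~\ref{app} shows how the Transformer executes it. Constants may depend on $M$ and $L$. Put
\[
\kappa=k^{L-3},\qquad \Phi=1+\frac{\log\log s}{\kappa}.
\]

\paragraph{Instructions.} The vocabulary has one extra token, the \emph{marker} $\star$. The \emph{bit} of the token $1$ is $1$, and that of every other token is $0$. At position $i$, let $x(\delta)$ be the bit of $v_{\max(i-\delta,1)}$. A program $I_1,\dots,I_P$ is repeated forever, starting at position $1$, and one repetition is a \emph{period}. The instruction executed at position $i$ emits $v_{i+1}$. All offsets are below $W=2P$.
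\begin{itemize}
\item $\textsc{Nand}(\delta,\delta')$ emits the NAND of $x(\delta)$ and $x(\delta')$.
\item $\textsc{Emit}_y(\delta)$, for $y\in\{?,\mathtt{out}_0,\mathtt{out}_1,\mathtt{halt},\star\}$, emits $y$ if $x(\delta)=1$ and emits $0$ otherwise.
\item \textsc{Store} assigns the bit of $v_i$ to an address and emits $0$.
\item \textsc{Load} emits the bit last assigned to an address, or an arbitrary bit if there is none.
\item \textsc{Idle} emits $0$. \textsc{Start}, used only as $I_P$, emits $\triangleright$.
\end{itemize}
A Boolean circuit on bits at known offsets costs $O(1)$ instructions per gate. Each $\textsc{Emit}_?$ is followed by an \textsc{Idle}, whose token is replaced by the input bit if the request is made. The schedule is thus the same on all inputs.

Each tape has \emph{registers} $d_0,\dots,d_{N-1}$. To \emph{publish} a register with $\rho$ possible values, the program decodes its binary value into $\rho$ one-hot bits. It then executes one $\textsc{Emit}_\star$ per value, \emph{labelled} by that value. This takes $O(\rho)$ instructions and emits exactly one marker.

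The address of a \textsc{Load} or \textsc{Store} is either a constant, or is \emph{indexed}: a constant plus $d_j+\dots+d_{j+\kappa-1}$, for a specified tape and a specified multiple $j$ of $\kappa$.

\paragraph{Levels and stores.} Let $B$ be the largest power of two that is at most $s/\Phi$. In this section, the block sizes are $b_j=2^{e_j}$, where
\[
e_0=2,\qquad e_{j+1}=\min\{e_j+\lfloor e_j/2\rfloor,\ \log B\}.
\]
Then $b_{j+1}/b_j\le\sqrt{b_j}$. Let $N$ be the least multiple of $\kappa$ with $b_{N-1}=B$. We have $N=O(\log\log s+\kappa)$, so $N/\kappa=O(\Phi)$.

Each tape has a \emph{store} for every $j\in\{0,\kappa,2\kappa,\dots,N\}$. For $j<N$, store $j$ has cells $[-b_j,2b_j)$. Store $N$ has cells $[-B,s+2B)$ and holds the whole tape. Symbols are written in binary, with the blank as all zeros. Every bit track of every store gets its own interval of addresses. All addresses lie in $[0,A)$, where $s\le A=O(s+BN/\kappa)=O(s)$.

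\paragraph{The recursion.} The procedure $\Run(j)$, for $0\le j<N$, simulates $b_j$ steps. It receives and returns the state of $M$ and one binary number $y$ per tape, which locates the head. Items 1, 2, 4 and 5 are performed for each tape.
\begin{enumerate}
\item Set $d_j=b_j\lfloor y/b_j\rfloor$ and $y\leftarrow y-d_j$. Publish $d_j$.
\item If $\kappa$ divides $j$, copy cell $x+d_j+\dots+d_{j+\kappa-1}$ of store $j+\kappa$ to cell $x$ of store $j$, for all $x\in[-b_j,2b_j)$.
\item If $j>0$, call $\Run(j-1)$ a total of $b_j/b_{j-1}$ times, passing on the state and the numbers $y$. If $j=0$, load store $0$, simulate $b_0$ steps by a constant-size circuit with \textsc{Emit} instructions for the dialogue, and write store $0$ back.
\item If $\kappa$ divides $j$, copy the cells of item 2 in the opposite direction.
\item Set $y\leftarrow y+d_j$.
\end{enumerate}
The recursion is unrolled. A period consists of the following parts.
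\begin{itemize}
\item[(i)] Compute a constant bit $1$, the \emph{flag}, and execute $A$ \textsc{Idle} instructions.
\item[(ii)] Read the flag, state and head positions left by the previous period. In the first period the flag reads as $0$, and the initial state and head positions are used instead.
\item[(iii)] Load each bit of store $N$, take its AND with the flag just read, and store it again.
\item[(iv)] Execute $\Run(N-1)$ with $y$ equal to the head position, and then \textsc{Start}.
\end{itemize}

\begin{claim}\label{cl:prog}
Each period simulates the next $B$ steps of $M$, or its remaining steps if it halts earlier, and $P=O(s)$.
\end{claim}
\begin{proof}
Fix a tape. During a call to $\Run(j)$, put $o_j=d_j+\dots+d_{N-1}$ and $o_N=0$. By induction over the calls, $y$ is the head position minus $o_{j+1}$ on entry and on exit. Since $b_j$ divides $o_{j+1}$, the number $o_j$ is the head position on entry, rounded down to a multiple of $b_j$. For the next $b_j$ steps the head therefore stays in
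\[
T_j=[o_j-b_j,\ o_j+2b_j).
\]
A subcall starts at most $b_j-b_{j-1}$ steps after the call. Hence
\[
o_j-b_j+b_{j-1}\le o_{j-1}\le o_j+2b_j-2b_{j-1}.
\]
It follows that $T_{j-1}\subseteq T_j$, and that $d_{j-1}$ has at most $3b_j/b_{j-1}$ possible values. Also $T_{N-1}\subseteq[-B,s+2B)$, and $d_{N-1}$ has $O(s/B)=O(\sqrt B)$ possible values.

Let cell $x$ of store $j$ represent tape cell $o_j+x$. Because $o_j-o_{j+\kappa}=d_j+\dots+d_{j+\kappa-1}$, item 2 copies exactly $T_j$ from the enclosing store. Item 4 writes it back, as subcalls change only lower registers. No cell outside $T_j$ is visited in between. Part (iii) makes the tape blank in the first period and preserves it afterwards. This proves correctness.

A period has $B/b_j$ calls at level $j$. Items 1 and 5 cost $O(\sqrt{b_j})$ per call. Items 2 and 4 cost $O(b_j)$ when $\kappa$ divides $j$, and the circuits at level $0$ cost $O(B)$ in total. The $b_j$ at least double until they reach $B$, so $\sum_j b_j^{-1/2}=O(1+N/\sqrt B)=O(1)$. Thus
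\[
P=O\Big(s+\sum_{j<N}\frac{B}{\sqrt{b_j}}+\frac{BN}\kappa\Big)=O(s+B\Phi)=O(s).\qedhere
\]
\end{proof}

Two further properties follow from the order of the calls and from part (iii).

\begin{fact}\label{fact}
Whenever $d_j$ is published, or is the lowest register of an indexed address, the latest publications of $d_{N-1},\dots,d_j$ occurred in this order in the current period. Every \textsc{Load}, except those in part (iii) of the first period, has a \textsc{Store} to the same address at distance less than $W$.
\end{fact}

\begin{lemma}\label{lem:exec}
There is a constant bit-size Transformer with $L$ layers and two heads, whose weights depend only on $L$, that executes each of these programs with $k$-sparse attention and window $W$. It uses a relative positional encoding that depends on the program. The encoding and the activations have $O(\log s)$ bits.
\end{lemma}

Appendix~\ref{app} has the proof. One layer fetches the instruction, $L-3$ layers add $\kappa$ registers along a $k$-ary tree, and two layers look up the address.

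By Claim~\ref{cl:prog} and Lemma~\ref{lem:exec}, the window is $O(s)$, and $t$ steps take at most $1+\lceil t/B\rceil P=O(s+t\Phi)$ tokens. This proves Theorem~\ref{thm:up}.

For Corollary~\ref{cor}, apply Theorem~\ref{thm:low} with $n=\Theta(s)$. Constant $D$ gives $C\log C=\Omega(\log\log s)$, and constant $C$ gives $D\log D=\Omega(\log\log s)$. The upper bounds are Theorem~\ref{thm:up} with $k=1$ and with $k=\lceil(\log\log s)^{1/(L-3)}\rceil$ (rounded down instead when $L=4$).

\section{Conclusion and Future Directions}

At fixed depth, number of heads and vocabulary, and with unrestricted precision, attending to boundedly many tokens costs a factor $(\log\log s)^{1-o(1)}$ in online TM simulation. Attending to $(\log\log s)^{\Theta(1/L)}$ tokens is necessary and sufficient to remove that factor. Sparse attention is therefore strictly less efficient than dense attention for this task. The loss grows so slowly, however, that the results largely support the case that Li and Wang make for sparse designs.

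Three questions remain. (i) Can the factor $\log\log\log s$ in Corollary~\ref{cor}(a) be removed? It comes from naming the exposed positions in a record. (ii) Our hard machine needs two strings that drift apart. Does one work tape already force a superconstant slowdown? (iii) Does Theorem~\ref{thm:up} hold with a single positional encoding, independent of the machine and its space bound?

\appendix
\section{Proof of Lemma~\ref{lem:exec}}\label{app}

For a query position $i$ and a candidate $i'$ at distance $\Delta=i-i'\in[0,W)$, a head has score and value
\[
\langle h_{i'}K+\pos(\Delta),\ h_iQ\rangle\qquad\text{and}\qquad h_{i'}V+\pos(\Delta).
\]
It returns either the value at its best position or the average over its $k$ best positions. Ties go to the most recent position. The head outputs are projected and added to the residual stream, and a residual $\ReLU$ network follows.

We give every quantity its own coordinate. The embedding holds a constant $1$ and the token in one-hot form. We let $\pos$ vanish on the coordinates into which $K$ and $V$ write. A score can then be any fixed bilinear form between the fields of $h_i$ and those of $h_{i'}$ and $\pos(\Delta)$, and a head can fetch any of the latter fields. Summands that do not depend on $i'$ do not affect the ranking and need not be computed. Heads that are not mentioned have zero output projection.

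\paragraph{Groups and lifetimes.} For $1\le\ell\le L-3$ and a multiple $j<N$ of $k^\ell$, the \emph{$(\ell,j)$-group} of a tape consists of its $k$ registers with indices $j,\ j+k^{\ell-1},\dots,j+(k-1)k^{\ell-1}$. These exist because $\kappa$ divides $N$. Number all groups by distinct positive multiples of $W$. For each $\ell$, a position has two group numbers.
\begin{itemize}
\item Its \emph{key number}. If its token comes from a publication of a register in an $(\ell,j)$-group, this is the number of that group.
\item Its \emph{query number}. For $\ell<L-3$, if its token comes from a publication of $d_j$ with $k^\ell\mid j$, this is the number of the $(\ell,j)$-group of that tape. For $\ell=L-3$, if it executes an indexed instruction with lowest register $d_j$, this is the number of the $(\ell,j)$-group of that tape.
\end{itemize}
In all other cases the numbers are $0$. The \emph{lifetime} of a token emitted by $\textsc{Emit}_\star$ is its distance to the first $\textsc{Emit}_\star$ token in the next publication of the same register. It is at most $P$. Other tokens have label and lifetime $0$. All these quantities depend only on the position within the period.

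\paragraph{Positional encoding.} Let $\pos(\Delta)$ contain $\Delta$, $\Delta^2$ and a vector $\mathsf{code}(\Delta)$, which is zero for $\Delta\ge P$. For $\Delta<P$, it describes the position at distance $\Delta$ after a $\triangleright$, and lists:
\begin{itemize}
\item the one-hot type, the offsets and the constant part of the address of $I_{\Delta+1}$, with $0$ for unused fields;
\item a number $\gamma$, equal to $0$ if this instruction is indexed and to $\kappa W$ otherwise;
\item $\kappa$ times the label, the lifetime, the group numbers and their squares, and $W$.
\end{itemize}
These are $O(L)$ integers of $O(\log s)$ bits.

We now check, by induction on the position, that the Transformer emits the tokens of the program.

\paragraph{Layer 1: the instruction.} With score $\mathbf 1[v_{i'}=\triangleright]$, a head selects the latest $\triangleright$ and fetches $\mathsf{code}(\Delta)$. Every position now holds its own description. Let $S_0$ be the field containing $\kappa$ times its label.

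\paragraph{Layers $2,\dots,L-2$: the register sum.} In layer $\ell+1$, let $G_i$ and $G'_{i'}$ be the query and key numbers for $\ell$. A head sets $S_\ell$ to the average of $S_{\ell-1}$ over the $k$ best positions for the score
\[
2W\cdot\mathbf 1[v_{i'}=\star]-(G_i-G'_{i'})^2+(\mathrm{lifetime}_{i'}-\Delta).
\]
Suppose that $G_i\ne0$, and that $i$ holds a marker if $\ell<L-3$. The last summand has absolute value less than $W$. So the markers of the queried group score more than $W$, and all other positions score less than $W$. Among these markers, the last summand is positive exactly for the latest marker of each of the $k$ registers. By Fact~\ref{fact}, all $k$ lie in the window, so they are the ones selected.

For $\ell<L-3$, it follows by induction on $\ell$ that a marker of $d_j$ with $k^\ell\mid j$ holds
\[
S_\ell=\frac{\kappa}{k^\ell}\,(d_j+\dots+d_{j+k^\ell-1}).
\]
Indeed, each selected marker computed its partial sum when it was emitted, and by Fact~\ref{fact} none of the registers in that sum has been published since. In the same way, an indexed instruction obtains $S_{L-3}=d_j+\dots+d_{j+\kappa-1}$.

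All labels have absolute value at most $W$, so $|S_{L-3}|\le\kappa W$ at every position. The feed-forward network adds
\[
\ReLU(S_{L-3}-\gamma)-\ReLU(-S_{L-3}-\gamma)
\]
to the constant part of the address. This expression is $S_{L-3}$ for indexed instructions and $0$ for all others. Every \textsc{Load} and \textsc{Store} now holds its address $a_i\in[0,A)$, and all other positions hold $a_i=0$.

\paragraph{Layer $L-1$: the squared address.} A head with score $2a_i\Delta-\Delta^2$ selects the distance $\Delta=a_i$. This distance is available, because $A<W$ and every memory instruction comes after $A$ \textsc{Idle} instructions. The head fetches $\Delta^2=a_i^2$. The second head uses the score $2\delta\Delta-\Delta^2$, selects position $\max(i-\delta,1)$, and fetches $x(\delta)$.

\paragraph{Layer $L$: the lookup.} A head uses the score
\[
\mathbf 1[\,i'\text{ executes \textsc{Store}}\,]-(a_i-a_{i'})^2 .
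\]
It equals $1$ at every \textsc{Store} to address $a_i$ and is at most $0$ elsewhere. By the tie rule and Fact~\ref{fact}, a \textsc{Load} selects the latest such \textsc{Store} whenever there is one, and fetches the bit of its token. The second head fetches $x(\delta')$ as above.

The next token is a fixed function of the instruction type and the three fetched bits. The feed-forward network computes it in one-hot form, with one $\ReLU$ unit per case, and the output layer reads it off. All weights are integers of bounded size, and their number depends only on $L$. \qed

\end{document}
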